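# Critical solutions of nonlinear equations: stability forced by the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract** A singular noncritical solution of a square system of equations survives only right-hand side perturbations tangent to a proper subspace. A critical solution is known to survive an open cone of perturbations under a 2-regularity assumption. We study how much stability is guaranteed without that assumption. We consider critical solutions of smooth equations at which the Lyapunov–Schmidt reduced mapping starts with terms of even degree, and the Lipschitzian error bound deteriorates at the slowest rate possible for this degree. Suppose that near such a solution the solution set is a manifold of dimension $s\ge1$, and that the Jacobian at this solution has corank $n$. If $\binom{n-2}{s-1}$ is odd, the solution survives at least half of all perturbation directions. If it is even, the surviving directions may lie in a hyperplane. In either case they form a cone of codimension at most $\min\{s-1,\,22\lceil\log_2n\rceil+1\}$, whereas the codimension is $s$ for all neighboring solutions. For $n=2s$ and $s\ge444$, the worst-case codimension is exactly $2(s-1)$ minus the immersion dimension of the projective space $\mathbb{RP}^{s-1}$. We also give a criterion for singular solution sets, and an application to critical Lagrange multipliers of arbitrary order when the constraints have rank deficiency one.

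**Keywords** Nonlinear equations · Critical solutions · Nonisolated solutions · Error bound · Stability · 2-Regularity · Immersions of projective spaces

**Mathematics Subject Classification** 49J53 · 90C31 · 47J07 · 57R42

## 1 Introduction

Let $\Phi:\mathbb R^p\to\mathbb R^p$ be a smooth (infinitely differentiable) mapping, and let $\bar u$ be a solution of the equation $\Phi(u)=0$. We ask for which small $w$ the perturbed equation

$$\Phi(u)=w \tag{1}$$

has a solution close to $\bar u$.

**Definition 1** The solution $\bar u$ *survives* a direction $d\in\mathbb R^p$ if $\Phi(u^j)/t_j\to d$ for some sequences $u^j\to\bar u$ and $t_j\to0+$. The closed cone of all such directions is denoted by $K(\bar u)$. The solution is *stable in the direction $d$ with exponent $1/k$* if, for all $d'$ close to $d$ and all small $t>0$, Eq. (1) with $w=td'$ has a solution within distance $Ct^{1/k}$ of $\bar u$, with $C$ independent of $t$ and $d'$.

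Izmailov, Kurennoy and Solodov [13] divided solutions into noncritical and critical ones. For smooth $\Phi$, noncriticality is equivalent to the local error bound $\operatorname{dist}(u,\Phi^{-1}(0))=O(\|\Phi(u)\|)$ [13, Theorem 2]. At a noncritical solution, $K(\bar u)=\operatorname{im}\Phi'(\bar u)$ by [13, Proposition 1], and this is a thin set if the solution is singular. A critical solution survives an open cone of directions if $\Phi$ is 2-regular in some direction from $\ker\Phi'(\bar u)$ [13, Theorem 5]. The same assumption underlies the results on attraction of Newton-type methods in [14]; for constrained equations, see [1].

These results say that critical solutions *can* be more stable than their neighbors. They do not say when this *must* be so, or how large the cone is. Other standard tools do not reach nonisolated solutions of square systems. Avakov's theorem [4] needs a nontrivial regular zero of the quadratic term, which cannot exist in the square case. Arguments based on the degree of the quadratic term, as in [2], need this term to have no nontrivial zeros.

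Examples 6, 7 and 8 in [13] suggest where to look. In them, the critical solution lies on one, three and two lines of solutions, respectively. In the first two cases it survives exactly half of all directions, and in the third case only a hyperplane. We shall show that this is an instance of a general rule: the shape of the solution set can force stability.

To describe the setting, let $n=\dim\ker\Phi'(\bar u)\ge1$ be the *corank*, and let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. We identify both this subspace and $\ker\Phi'(\bar u)$ with $\mathbb R^n$. The implicit function theorem gives local coordinates $u=\psi(\xi,v)$, with $\xi\in\ker\Phi'(\bar u)$ and $v\in\operatorname{im}\Phi'(\bar u)$, such that

$$(I-\Pi)\Phi(\psi(\xi,v))=v,\qquad \psi(\xi,0)=\bar u+\xi+O(\|\xi\|^2).$$

The *reduced mapping* $\varphi(\xi)=\Phi(\psi(\xi,0))$ takes values in $\mathbb R^n$, and $\varphi(0)=0$, $\varphi'(0)=0$. If its Taylor series is not zero, we denote the first nonzero homogeneous term by $P$, and call the degree $k\ge2$ of $P$ the *degree* of $\bar u$. In the basic case $k=2$, we have $P(\xi)=\frac12\Pi\Phi''(\bar u)[\xi,\xi]$.

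**Definition 2** A solution $\bar u$ of degree $k$ is *mildly critical* if, as $u\to\bar u$,

$$\|u-\bar u\|^{k-1}\operatorname{dist}(u,\Phi^{-1}(0))=O(\|\Phi(u)\|). \tag{2}$$

Taking $u=\psi(t\xi,0)$ with $P(\xi)\ne0$ shows that the exponent $k-1$ in (2) can never be lowered. In particular, $\bar u$ is critical. On the other hand, (2) implies that all other solutions near $\bar u$ are noncritical. For a given manifold of solutions, corank and degree, property (2) is generic (Proposition 2).

Our results concern mildly critical solutions of even degree. Section 2 reduces their stability to properties of $P$. In Sect. 3 we show that a mod 2 characteristic number of the tangent cone to the solution set forces stability in $d$ or in $-d$, for almost every $d$. For instance, this happens whenever the tangent cone consists of an odd number of lines. For $k=2$, the 2-regularity assumption of [13,14] then holds automatically.

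Section 4 deals with solution sets that are manifolds of dimension $s\ge1$. We show that a cone of full dimension is guaranteed if and only if $\binom{n-2}{s-1}$ is odd, and that the codimension of $K(\bar u)$ is always $O(\log n)$. When $s$ is large compared with $\log n$, we identify the worst-case codimension with a classical topological invariant. For $n=2s$ and $s$ large, computing it is equivalent to the immersion problem for real projective spaces. Section 5 concerns Lagrange multipliers.

The topological tools are classical: the excess intersection principle (cf. [10]), the obstruction of Hopf and Stiefel (see [12,21]), the cobordism method of Astey [3] and Davis [8], and the normal bordism Euler class [15]. What is new here is that they govern the stability of critical solutions, with matching examples. An equivalence with the immersion problem in another field, motion planning, was found in [9].

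Our notation is as follows. The contingent cone to $\Phi^{-1}(0)$ at $\bar u$ is $T$. The zero set $Z$ of a smooth mapping $f$ is called *clean* if it is a submanifold whose tangent space at every $z\in Z$ is $\ker f'(z)$. Its components may have different dimensions. The tautological line bundle over a real projective space is $\mathcal L$, and $\alpha=w_1(\mathcal L)$. The total Stiefel–Whitney class is $w(\cdot)$; see [19] for its properties.

## 2 Mildly critical solutions and their leading terms

Define

$$W=\bigcup\{\operatorname{im}P'(z)\mid P(z)=0,\ \|z\|=1\}.$$

If $P(z)=0$, then $P(\tau z+\tau^{1-k}h)\to P'(z)h$ as $\tau\to+\infty$. Therefore,

$$W\subset\operatorname{cl}P(\mathbb R^n). \tag{3}$$

**Proposition 1** *Let $\bar u$ be a mildly critical solution of degree $k$. Then:*

*(a) $T=P^{-1}(0)$, and the zero set of $P$ in $\mathbb R^n\setminus\{0\}$ is clean.*

*(b) $K(\bar u)=\{d\mid\Pi d\in\operatorname{cl}P(\mathbb R^n)\}$. In particular, $K(\bar u)$ is semialgebraic.*

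*(c) If $\|\xi^j\|\to\infty$ and $P(\xi^j)\to w$, then $w\in W$.*

*(d) For all $d\in K(\bar u)$ outside a set of Lebesgue measure zero in $\mathbb R^p$, the solution $\bar u$ is stable in the direction $d$ with exponent $1/k$.*

*Proof* Since $\Pi\Phi'(\bar u)=0$, we have

$$\Pi\Phi(\psi(\xi,v))=\varphi(\xi)+O\big((\|\xi\|+\|v\|)\|v\|\big). \tag{4}$$

Thus $\|\Phi(\psi(\xi,v))\|$ is comparable to $\|v\|+\|\varphi(\xi)\|$. The distance from $\psi(\xi,v)$ to the solution set is comparable to $\|v\|+\operatorname{dist}(\xi,\varphi^{-1}(0))$. Hence (2) is equivalent to

$$\|\xi\|^{k-1}\operatorname{dist}(\xi,\varphi^{-1}(0))\le C\|\varphi(\xi)\|\quad\text{for all small }\xi. \tag{5}$$

Note also that $t^{-k}\varphi(t\,\cdot)\to P$ as $t\to0+$, together with first derivatives, uniformly on bounded sets.

(a) Fix $\xi\ne0$. By (5), for small $t>0$ there is $\xi_t$ with $\varphi(t\xi_t)=0$ and $\|\xi\|^{k-1}\|\xi-\xi_t\|\le C\|t^{-k}\varphi(t\xi)\|$. Accumulation points of $\xi_t$ belong to $T$, and clearly $T\subset P^{-1}(0)$. Passing to the limit, we obtain $T=P^{-1}(0)$ and

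$$\|\xi\|^{k-1}\operatorname{dist}(\xi,T)\le C\|P(\xi)\|\quad\forall\,\xi\in\mathbb R^n. \tag{6}$$

Cleanness now follows as in [5]. Let $z\in T\setminus\{0\}$, and let $R$ be the orthogonal projector onto $\operatorname{im}P'(z)$. Near $z$, the set $\{\xi\mid RP(\xi)=0\}$ is a manifold containing $T$, with tangent space $\ker P'(z)$ at $z$. The mapping $(I-R)P$ vanishes on $T$ and has zero derivative at $z$. Hence, on this manifold, $\|P(\xi)\|=o(\operatorname{dist}(\xi,T))$ as $\xi\to z$. By (6), the manifold coincides with $T$ near $z$.

(b) By (4), uniformly for bounded $(\xi,v)$,

$$t^{-1}\Phi(\psi(t^{1/k}\xi,tv))\to v+P(\xi)\quad\text{as }t\to0+. \tag{7}$$

Since $K(\bar u)$ is closed, this gives the inclusion "$\supset$".

Conversely, let $\Phi(\psi(\xi^j,v^j))/t_j\to d$ with $(\xi^j,v^j)\to0$. Then $v^j=O(t_j)$, and (4) gives $\varphi(\xi^j)/t_j\to\Pi d$. Set $\rho_j=\|\xi^j\|$. If $\rho_j^k/t_j$ has a bounded subsequence, then $\Pi d=P(\xi)$ for an accumulation point $\xi$ of $t_j^{-1/k}\xi^j$.

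Otherwise $t_j=o(\rho_j^k)$, and we may assume that $\xi^j/\rho_j\to z$, where necessarily $P(z)=0$. Let $\xi^j-h^j$ be a zero of $\varphi$ nearest to $\xi^j$. By (5), $\rho_j^{k-1}\|h^j\|=O(t_j)$, and so $h^j=o(\rho_j)$. Integrating $\varphi'$ along the segment from $\xi^j-h^j$ to $\xi^j$, we get

$$\varphi(\xi^j)/t_j=(P'(z)+o(1))\,\rho_j^{k-1}h^j/t_j .$$

Hence $\Pi d\in\operatorname{im}P'(z)$, and (3) applies.

(c) Repeat the last argument with $P$ in place of $\varphi$, with $t_j=1$, and with (6) in place of (5).

(d) Critical values of $P$ form a null set by Sard's theorem. The set $\operatorname{cl}P(\mathbb R^n)\setminus P(\mathbb R^n)$ is null because $P(\mathbb R^n)$ is semialgebraic. So we may assume that $\Pi d=P(\bar\xi)$ with $P'(\bar\xi)$ nonsingular. Substitute $u=\psi(t^{1/k}\xi,\,t(I-\Pi)d')$ into (1) with $w=td'$. By (7), the equation becomes $P(\xi)=\Pi d+e(\xi)$, where $e$ is continuous and tends to zero uniformly near $\bar\xi$ as $(t,d')\to(0,d)$. Brouwer's theorem, applied to $\xi\mapsto P^{-1}(\Pi d+e(\xi))$ with the local inverse of $P$, gives a solution near $\bar\xi$. The corresponding $u$ satisfies $\|u-\bar u\|=O(t^{1/k})$. □

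We next show that, on a manifold of solutions, mild criticality is typical and can be checked from $P$ alone.

**Proposition 2** *Let $\bar u$ have degree $k$, and let $S\subset\Phi^{-1}(0)$ be a smooth manifold through $\bar u$ with tangent space $Y$ at $\bar u$. Then the following properties are equivalent:*

*(a) The solution $\bar u$ is mildly critical, and $\Phi^{-1}(0)=S$ near $\bar u$.*

*(b) $P^{-1}(0)=Y$, and $\ker P'(y)=Y$ for all $y\in Y\setminus\{0\}$.*

*Among the homogeneous polynomial mappings $\mathbb R^n\to\mathbb R^n$ of degree $k$ vanishing on $Y$, those satisfying (b) form an open set of full measure.*

*Proof* Proposition 1(a) shows that (a) implies (b).

Assume (b), and write $\xi=(x,y)\in Y^\perp\times Y$. After a change of variables tangent to the identity, which does not alter $P$, we have $\varphi(0,y)=0$. By (b), homogeneity and compactness of the sphere, there is $c>0$ such that

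$$\|P(\xi)\|\ge c\|x\|\,\|\xi\|^{k-1}. \tag{8}$$

The mapping $\varphi-P$ vanishes for $x=0$ and has derivative $O(\|\xi\|^k)$. It is therefore $O(\|x\|\|\xi\|^k)$. So (8) holds for $\varphi$ near 0 with a smaller constant, which gives (5) and (a).

Every homogeneous polynomial mapping of degree $k$ vanishing on $Y$ is $O(\|x\|\|\xi\|^{k-1})$. Hence (8), which is equivalent to (b), is an open condition.

Finally, for $x\ne0$ the linear map $P\mapsto P(x,y)$ is onto $\mathbb R^n$. So is $P\mapsto P'(0,y)(x,0)$ for $x\neq 0$, $y\ne0$. After normalization, the points $(x,y)$ in these two families range over manifolds of dimension less than $n$. By the parametric transversality theorem, for almost every $P$ neither expression vanishes anywhere. This is (b). □

## 3 Stability in half of all directions

For a closed submanifold $Z\subset\mathbb{RP}^{n-1}$ with tangent bundle $TZ$, and an integer $c\ge0$, set

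$$\kappa_c(Z)=\big\langle \alpha^c\,w(TZ)\,(1+\alpha)^{-n},\,[Z]\big\rangle\in\mathbb Z/2 .$$

The contributions of the components are added. If $Z$ is finite, $\kappa_0(Z)$ is the parity of its cardinality.

For a mildly critical solution, the lines in $T$ form a closed submanifold of $\mathbb{RP}^{n-1}$, by Proposition 1(a). Its numbers $\kappa_c$ depend only on the cone $T$ and on the corank.

**Theorem 1** *Let $\bar u$ be a mildly critical solution of even degree $k$, and let $Z\subset\mathbb{RP}^{n-1}$ be the manifold of lines in $T$.*

*(a) If $\kappa_c(Z)=1$, then every linear subspace of $\mathbb R^p$ of dimension $c+1$ contains a nonzero element of $K(\bar u)$. In particular, $\operatorname{codim}K(\bar u)\le c$.*

*(b) If $\kappa_0(Z)=1$, then $K(\bar u)\cup(-K(\bar u))=\mathbb R^p$, and for almost every $d$ the solution is stable with exponent $1/k$ in at least one of the directions $d$, $-d$. If also $k=2$, then $\Phi$ is 2-regular at $\bar u$ in almost every direction from $\ker\Phi'(\bar u)$.*

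*(c) If $T$ is a line spanned by $z$, then $K(\bar u)$ contains a closed half-space bounded by the hyperplane $\{d\mid\Pi d\in\operatorname{im}P'(z)\}$.*

The proof uses the following form of the excess intersection principle.

**Lemma 1** *Let $M=\mathbb{RP}^{n-1}$, $r\le n-1$, and let a smooth mapping $f:M\to\mathbb R^r$ have a clean zero set $Z$. Let $E$ be the vector bundle over $Z$ with fibers $(\operatorname{im}f'(z))^\perp$. Let $\sigma$ be a section of $E$ transversal to zero, and $\Sigma=\sigma^{-1}(0)$.*

*Then $f'$ and $\sigma'$ trivialize the normal bundle of $\Sigma$ in $M$. Moreover, $\Sigma\times\{0\}$ is the boundary of a compact submanifold of $M\times[0,1]$ to whose normal bundle this trivialization extends. In particular, $\kappa_{n-1-r}(Z)=0$.*

*Proof* Let $N$ be the normal bundle of $Z$. Cleanness gives an isomorphism

$$N\oplus E\cong Z\times\mathbb R^r. \tag{9}$$

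Write the points of a tubular neighborhood of $Z$ as $(z,\nu)$, $\nu\in N_z$. Extend $\sigma$ to a smooth mapping $\tilde\sigma:M\to\mathbb R^r$ with $\tilde\sigma(z,\nu)=\sigma(z)$ for small $\nu$, and put $g=f+\varepsilon\tilde\sigma$.

For small $\nu$, the component of $g(z,\nu)$ in $\operatorname{im}f'(z)$ is $f'(z)\nu+O(\|\nu\|^2)$ and does not depend on $\varepsilon$. In a sufficiently thin tube it vanishes only for $\nu=0$. Outside this tube, $g$ has no zeros if $\varepsilon>0$ is small. Thus $g^{-1}(0)=\Sigma$. At points of $\Sigma$ we have $g'=f'\oplus\varepsilon\sigma'$, which is onto. The zero set of a transversal homotopy from $g$ to a nonzero constant is the required submanifold.

The dimension of $\Sigma$ is $c=n-1-r$, and $\langle\alpha^c,[\Sigma]\rangle=0$ because $\Sigma$ bounds. On each component of $Z$, the class $[\Sigma]$ is dual to the top Stiefel–Whitney class of $E$. By (9), $w(E)=w(N)^{-1}=w(TZ)(1+\alpha)^{-n}$. Hence $\kappa_c(Z)=\langle\alpha^c,[\Sigma]\rangle=0$. □

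The next lemma says that a lack of stability makes some of the equations $P(\xi)=0$ redundant.

**Lemma 2** *Under the assumptions of Theorem 1, let $V\subset\mathbb R^p$ be a linear subspace with $V\cap K(\bar u)=\{0\}$. Then $Z$ is the clean zero set of a smooth mapping $\mathbb{RP}^{n-1}\to\mathbb R^{n-\dim V}$. Such a subspace exists with $\dim V=\operatorname{codim}K(\bar u)$.*

*Proof* By Proposition 1(b), $\Pi$ is injective on $V$, and $\Pi V$ meets $\operatorname{cl}P(\mathbb R^n)$ only at 0. Take a linear map $\pi:\mathbb R^n\to\mathbb R^{n-\dim V}$ with kernel $\Pi V$. Then $\pi P$ has the same zeros as $P$. By (3), $\ker\pi P'(z)=\ker P'(z)$ at these zeros. Since $k$ is even, the restriction of $\pi P$ to the unit sphere descends to $\mathbb{RP}^{n-1}$, and it has the required property.

The last assertion holds because a closed semialgebraic cone meets a generic subspace of complementary dimension only at 0. □

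*Proof (of Theorem 1)* (a) If a subspace of dimension $c+1$ met $K(\bar u)$ only at 0, Lemmas 2 and 1 would give $\kappa_c(Z)=0$. The bound on the codimension follows from the last assertion of Lemma 2.

(b) The first two claims follow from (a) and Proposition 1(d). They imply that $P(\mathbb R^n)$ has positive measure, so the polynomial $\det P'$ is not identically zero. For $k=2$, 2-regularity in a direction $\xi\in\ker\Phi'(\bar u)$ means that $\Phi'(\bar u)+\Pi\Phi''(\bar u)[\xi]$ is nonsingular. This is equivalent to $\det P'(\xi)\ne0$.

(c) Here $W=\operatorname{im}P'(z)$ is a hyperplane in $\mathbb R^n$. By Proposition 1(c), $P$ induces a proper mapping

$$P^{-1}(\mathbb R^n\setminus W)/\{\pm1\}\to\mathbb R^n\setminus W .$$

Let $\delta_+$ and $\delta_-$ be its mod 2 degrees over the two open half-spaces. Choose $w\notin W$ such that $w$ and $-w$ are regular values, and let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ have kernel $\mathbb Rw$.

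The zeros of $\pi P$ on $\mathbb{RP}^{n-1}$ are the line $T$ and the antipodal pairs of solutions of $P(\xi)=\pm w$. The first zero is nondegenerate because $w\notin W$. The others are nondegenerate because $P'(\xi)$ is nonsingular and $P'(\xi)\xi=\pm kw$. Lemma 1 gives $1+\delta_++\delta_-=0$ modulo 2. So $P$ covers one of the open half-spaces, and Proposition 1(b) completes the proof. □

*Example 1* The critical solutions $\bar u=0$ in [13, Examples 6–8] correspond to the mappings

$$(u_1^2,\ u_1u_2),\qquad(u_1u_2,\ u_1u_3,\ u_2u_3),\qquad(u_1,\ u_1u_3,\ u_2u_3).$$

All three are mildly critical of degree 2, and $Z$ consists of one, three and two points. The cones $K(0)$ are $\{d_1\ge0\}$, $\{d_1d_2d_3\ge0\}$ and $\{d_2=0\}$, respectively. Theorem 1 predicts the proportion 1/2 in the first two cases from the solution sets alone. □

*Example 2* Neither of the two assumptions on $\bar u$ can be dropped. For $u=(x,y)\in\mathbb R\times\mathbb R$, the mapping $(\|u\|^2x,\,0)$ has a mildly critical solution of degree 3 at 0. For $u=(x,y)\in\mathbb R^2\times\mathbb R$, the mapping $(yx+\|x\|^2Jx,\,0)$, where $J$ is the rotation by a right angle, has at 0 a solution of degree 2 violating (2). In both cases the solution set is a line, but $K(0)$ lies in a hyperplane. □

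## 4 Manifolds of solutions and immersions of projective spaces

Suppose now that $\Phi^{-1}(0)$ is a smooth manifold of dimension $s\ge1$ near a mildly critical solution $\bar u$. We call $m=n-s\ge1$ the *order* of $\bar u$. For Lagrange systems this is the order of the critical multiplier in the sense of [13]. Every other solution $u$ near $\bar u$ is noncritical, so that

$$\operatorname{codim}K(u)=s.$$

Let $\gamma(m,s)$ be the largest value of $\operatorname{codim}K(\bar u)$ over all $p$, all $\Phi$, and all mildly critical solutions of even degree and order $m$ near which the solution set is a manifold of dimension $s$. We compare it with two other numbers. The first is

$$\beta(m,s)=\min\Big\{c\ge0\ \Big|\ \binom{m+s-2-c}{m-1}\text{ is odd}\Big\}.$$

The coefficient equals 1 for $c=s-1$. Also, among any $m$ consecutive values of $j\mapsto\binom j{m-1}$ one is odd, since the difference of order $m-1$ of this function is 1. Therefore,

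$$\beta(m,s)\le\min\{m,s\}-1. \tag{10}$$

The second number, $\varrho(m,s)$, is the least $r$ for which there is a continuous odd mapping $A$ from the unit sphere in $\mathbb R^s$ to the set of $r\times m$ matrices of rank $m$. Equivalently, the sum $m\mathcal L$ of $m$ copies of $\mathcal L$ over $\mathbb{RP}^{s-1}$ embeds in the trivial bundle of rank $r$. Every nonsingular bilinear mapping $\mathbb R^m\times\mathbb R^s\to\mathbb R^r$ (one that vanishes only if an argument vanishes) gives such an $A$. Multiplication of polynomials shows that $\varrho(m,s)\le m+s-1$.

**Theorem 2** *For all $m\ge1$, $s\ge1$ and $n=m+s$, it holds that*

$$n-1-\varrho(m,s)\ \le\ \gamma(m,s)\ \le\ \min\big\{\beta(m,s),\ 22\lceil\log_2n\rceil+1\big\}. \tag{11}$$

*If $2\gamma(m,s)\le s-2$, and in particular if $s\ge44\lceil\log_2n\rceil+4$, then*

$$\gamma(m,s)=n-1-\varrho(m,s). \tag{12}$$

The logarithmic bound rests on the following estimate. Its proof follows the method of [3,8], where sharper constants are obtained for immersions. We include it in order to have one explicit bound for all $m$ and $s$.

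**Lemma 3** *With $n=m+s$ and $\ell=\lceil\log_2n\rceil$, it holds that $n-\varrho(m,s)\le22\ell+1$.*

*Proof* Let $r=\varrho(m,s)$, $a=\lceil m/2\rceil$, $b=\lceil s/2\rceil$ and $c=\lceil r/2\rceil$. It is enough to prove that $a+b-c\le11\ell$.

*Step 1: a relation in complex cobordism.* We use three standard facts. The formal group law $F$ of complex cobordism $MU^*$ is universal [20]. We have $MU^*(\mathbb{RP}^{2a-2})=MU^*[X]/(X^a,[2](X))$, where $X$ is the Euler class of $\mathcal L\otimes\mathbb C$ and $[2](X)=F(X,X)$. The tensor product over $MU^*$ of two such rings injects into the cobordism ring of the product of the spaces [17]; see also [3].

The mapping $\mathbb{RP}^{m-1}\times\mathbb{RP}^{s-1}\to\mathbb{RP}^{r-1}$, $([x],[y])\mapsto[A(y)x]$, pulls $\mathcal L$ back to the tensor product of the two tautological bundles. Since $MU^{2c}(\mathbb{RP}^{r-1})=0$, restriction to $\mathbb{RP}^{2a-2}\times\mathbb{RP}^{2b-2}$ gives

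$$F(X,Y)^c=0\quad\text{in}\quad MU^*[X,Y]/(X^a,\,Y^b,\,[2](X),\,[2](Y)). \tag{13}$$

*Step 2: passage to a regular local ring.* Over $\mathbb Z_2[[v]]$, where $\mathbb Z_2$ denotes the 2-adic integers, take the Lubin–Tate formal group law of height two [18]. It satisfies $[2](t)\equiv vt^2$ modulo $(2,t^3)$, and $[2](t)\equiv t^4$ modulo $(2,v,t^5)$. By the Weierstrass preparation theorem, $[2](t)/t$ is a unit times a polynomial

$$t^3+e_2t^2+e_1t+e_0,\qquad e_i\in(2,v).$$

Comparing the two lowest coefficients shows that $e_0$ is a unit times 2, and that $(e_0,e_1)=(2,v)$.

Let $D$ be the universal splitting algebra of this cubic, with roots $X$, $Y$, $X'$. It is finite and free over $\mathbb Z_2[[v]]$, and the roots are nilpotent modulo $(2,v)$. So $D$ is a complete local ring of dimension two, with maximal ideal $\mathfrak m=(2,v,X,Y,X')$.

By Vieta's formulas, $e_0=-XYX'\in\mathfrak m^3$ and $e_1\in\mathfrak m^2$. Hence $(2,v)\subset\mathfrak m^2$, and $X+Y+X'=-e_2\in\mathfrak m^2$. It follows that $\mathfrak m=(X,Y)$. Thus $D$ is regular, its associated graded ring is $\mathbb F_2[X,Y]$, and

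$$\text{the initial form of }2\text{ is }XY(X+Y). \tag{14}$$

Since $[2](Y)=0$, the formal sum of $X$ and $Y$ equals their formal difference, which is a unit times $X-Y$. Now (13) and universality give

$$(X-Y)^c\in(X^a,Y^b)\quad\text{in }D. \tag{15}$$

Reducing modulo $Y$ and modulo $X$, we see that $c\ge a$ and $c\ge b$.

*Step 3: valuations.* Suppose that $a+b-c\ge11\ell+1$. Then $a\ge11\ell+1$. Let $q$ be the power of two with $2\ell<q\le4\ell$. Let $c'$ be the least multiple of $q$ with $c'\ge c$, and let $i$ be the largest multiple of $q$ with $i\le a-1-\ell$. Then $0<i<c'$, and

$$c'-i+2\ell\le c-a+2q+3\ell-1\le b-1.$$

In particular, $c'<a+b\le n$. By Kummer's theorem, the 2-adic valuation $\mu=\operatorname{ord}_2\binom{c'}i$ is at most $\ell$. Therefore $a'=i+\mu+1\le a$ and $b'=c'-i+2\mu+1\le b$, and (15) gives $(X-Y)^{c'}\in(X^{a'},Y^{b'})$. Dropping the monomials that belong to this ideal, we obtain

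$$\sum_{j=-2\mu}^{\mu}(-1)^j\binom{c'}{i+j}X^{i+j}Y^{c'-i-j}\in(X^{a'},Y^{b'}). \tag{16}$$

For $0<j<q$, the ratio

$$\binom{c'}{i+j}\Big/\binom{c'}{i}=\frac{(c'-i)(c'-i-1)\cdots(c'-i-j+1)}{(i+1)\cdots(i+j)}$$

has valuation $\operatorname{ord}_2(c'-i)-\operatorname{ord}_2j>0$, because $q$ divides $i$ and $c'-i$. By symmetry, the valuation is also positive for $-q<j<0$. So, by (14), the term $j=0$ alone determines the initial form of the sum in (16). This form is

$$X^{i+\mu}Y^{c'-i+\mu}(X+Y)^\mu,$$

and it contains the monomial $X^{a'-1}Y^{b'-1}$. But the initial ideal of $(X^{a'},Y^{b'})$ is generated by $X^{a'}$ and $Y^{b'}$, since these form a regular sequence in $\mathbb F_2[X,Y]$. This is a contradiction. □

We also need a known criterion for the existence of a nonvanishing section. For a virtual bundle $\zeta$ over a space $B$, let $\Omega_j(B;\zeta)$ be the normal bordism group. Its elements are bordism classes of closed $j$-manifolds $\Sigma$ with a mapping to $B$ and a stable trivialization of the sum of $T\Sigma$ and the pullback of $\zeta$.

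**Theorem 3** (see [15, §3], and [7, Part II, §4] for the cohomotopy form) *Let $E$ be a vector bundle of rank $e$ over a closed manifold $Z$ with $\dim Z<2e-2$. If the zero set of a transversal section of $E$ represents zero in $\Omega_{\dim Z-e}(Z;E-TZ)$, then $E$ has a nowhere vanishing section.*

*Proof (of Theorem 2)* *The lower bound.* Let $A$ be an odd mapping realizing $r=\varrho(m,s)$. Approximate it on the sphere by a polynomial mapping, take the odd part, and multiply the monomials by suitable even powers of $\|y\|$. In this way we may assume that $A$ is a homogeneous polynomial of odd degree $k-1$, of rank $m$ for $y\ne0$. For $u=(x,y)\in\mathbb R^m\times\mathbb R^s$, define

$$\Phi(u)=\big(\|x\|^k,\ A(y)x,\ 0\big)\in\mathbb R\times\mathbb R^r\times\mathbb R^{n-1-r}. \tag{17}$$

The solution set is $\{x=0\}$, and $\|\Phi(u)\|$ is bounded below by a positive multiple of $\|x\|\|u\|^{k-1}$. Thus 0 is mildly critical, of even degree $k$ and order $m$. Evidently, $\operatorname{codim}K(0)\ge n-1-r$.

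*The upper bounds.* Take a solution at which $\gamma=\gamma(m,s)$ is attained. Here $Z=\mathbb{RP}^{s-1}$ is a linear subspace of $M=\mathbb{RP}^{n-1}$, and $w(TZ)=(1+\alpha)^s$. For $0\le c\le s-1$, the number $\kappa_c(Z)$ is the coefficient of $\alpha^{s-1-c}$ in $(1+\alpha)^{-m}$. That is,

$$\kappa_c(Z)=\binom{m+s-2-c}{m-1}\bmod2. \tag{18}$$

Theorem 1(a) gives $\gamma\le\beta(m,s)$.

By Lemma 2, $Z$ is the clean zero set of a mapping $f:M\to\mathbb R^r$ with $r=n-\gamma$. The normal bundle of $Z$ is $m\mathcal L$, so (9) reads

$$m\mathcal L\oplus E\cong Z\times\mathbb R^{r},\qquad\operatorname{rank}E=s-\gamma. \tag{19}$$

Hence $\varrho(m,s)\le n-\gamma$, and Lemma 3 gives $\gamma\le22\lceil\log_2n\rceil+1$.

*The equality.* Let $2\gamma\le s-2$. We must gain one more dimension, namely prove that $\varrho(m,s)\le r-1$. For $\gamma=0$ this is already known, so let $\gamma\ge1$.

Let $\Sigma$ be the zero set of a transversal section of $E$. It has dimension $\gamma-1$. By (19), the virtual bundle $E-TZ$ is the restriction to $Z$ of $\zeta=\mathbb R^r-TM$. Lemma 1 says that the class of $\Sigma$ lies in the kernel of

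$$\Omega_{\gamma-1}(Z;E-TZ)\to\Omega_{\gamma-1}(M;\zeta).$$

The space $M$ is obtained from $Z$ by attaching cells of dimension at least $s>\gamma$. So the relative group $\Omega_\gamma(M,Z;\zeta)$ vanishes, and this kernel is trivial. Since $\dim Z=s-1<2(s-\gamma)-2$, Theorem 3 gives a splitting $E\cong E'\oplus\mathbb R$.

By (19), the bundle $m\mathcal L\oplus E'$ is stably trivial. By (10) we have $\gamma\le m-1$, so its rank $r-1$ exceeds $\dim Z$. Such a bundle is trivial. Hence $\varrho(m,s)\le r-1$, which together with (11) proves (12). □

We can now say exactly when a thick set of perturbations is guaranteed.

**Corollary 1** *Consider mildly critical solutions of even degree $k$ and corank $n=m+s$, near which the solution set is a manifold of dimension $s\ge1$.*

*(a) If $\binom{n-2}{s-1}$ is odd, every such solution is stable with exponent $1/k$ in $d$ or in $-d$, for almost every $d$. There are quadratic examples in which $K(\bar u)$ lies in a half-space.*

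*(b) If $\binom{n-2}{s-1}$ is even, there are quadratic examples in which $K(\bar u)$ lies in a hyperplane.*

*(c) If $\min\{m,s\}\le8$, then $\gamma(m,s)=\beta(m,s)$, and this value is attained by a quadratic mapping.*

*Proof* (a) Apply (18) and Theorem 1(b). For the example, take (17) with $k=2$ and $r=n-1$, where $A$ is given by multiplication of polynomials.

(b) By a construction of Lam [16] (see also [22]), a nonsingular bilinear mapping $\mathbb R^m\times\mathbb R^s\to\mathbb R^{m+s-2}$ exists whenever $\binom{m+s-2}{s-1}$ is even. Use it in (17) with $k=2$.

(c) Let $m\circ s$ be the least $r$ with $(X+Y)^r=0$ in $\mathbb F_2[X,Y]/(X^m,Y^s)$. With $t=X+Y$, this condition says that $(t+Y)^m$ divides $t^r$ over $\mathbb F_2[Y]/(Y^s)$. Equivalently, $(1+Y)^{-m}$ has degree at most $r-m$ modulo $Y^s$. Hence $m\circ s=n-1-\beta(m,s)$. If $\min\{m,s\}\le8$, there is a nonsingular bilinear mapping $\mathbb R^m\times\mathbb R^s\to\mathbb R^{m\circ s}$ [21, Chapter 12]. Apply (17) and (11). □

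Thus half of all directions is always guaranteed on a curve of solutions, and at a solution of order one. On a two-dimensional manifold of solutions it is guaranteed exactly when the corank is odd.

*Remark 1* The failure in Corollary 1(b) cannot be removed by a genericity assumption. Add to the example $\Phi$ a small quadratic mapping $\Delta$ vanishing on $\{x=0\}$. By (8), $\|\Delta(u)\|\le\varepsilon\|\Phi(u)\|$ with $\varepsilon$ small. The solution set is unchanged, 0 remains mildly critical, and $K(0)$ stays within an angle $O(\varepsilon)$ of a hyperplane. So the infimum of the proportion of surviving directions, even over generic quadratic mappings vanishing on $\{x=0\}$, is $1/2$ in case (a) and 0 in case (b). □

Let $\operatorname{imm}(j)$ be the least dimension of a Euclidean space into which $\mathbb{RP}^j$ can be immersed.

**Corollary 2** *For every $s\ge2$ it holds that $\gamma(s,s)\ge2(s-1)-\operatorname{imm}(s-1)$. For $s\ge444$,*

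$$\gamma(s,s)=2(s-1)-\operatorname{imm}(s-1).$$

*Moreover, $\gamma(2^j,2^j)\ge j$ for $j\ge2$, so the logarithmic order in (11) cannot be improved.*

*Proof* Over $Z=\mathbb{RP}^{s-1}$ we have $s\mathcal L\cong TZ\oplus\mathbb R$. Thus an immersion into $\mathbb R^{r-1}$ embeds $s\mathcal L$ in the trivial bundle of rank $r$. This gives $\varrho(s,s)\le\operatorname{imm}(s-1)+1$, and the first claim follows from (11).

If $s\ge444$, then $s\ge44\lceil\log_22s\rceil+4$, and (12) holds. By (11), $r=\varrho(s,s)$ then exceeds $s$. If $E$ is a complement to $s\mathcal L$ in the trivial bundle of rank $r$, then $TZ\oplus E$ is stably trivial of rank $r-1>\dim Z$, and hence trivial. By Hirsch's theorem [11], a manifold whose tangent bundle embeds in a trivial bundle of larger rank immerses in the Euclidean space of that dimension. So $\operatorname{imm}(s-1)\le r-1$, which proves the equality.

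Finally, a closed manifold of dimension $i\ge2$ immerses in the Euclidean space of dimension $2i$ minus the number of ones in the binary expansion of $i$ [6]. Take $i=2^j-1$. □

## 5 An application to Lagrange multipliers

Consider the problem of minimizing $f(x)$ subject to $h(x)=0$, with smooth $f:\mathbb R^N\to\mathbb R$ and $h:\mathbb R^N\to\mathbb R^l$. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and let $\Phi$ be the gradient of $L$ with respect to $u=(x,\lambda)$. Then (1) with $w=(\chi,y)$ is the canonically perturbed Lagrange system.

Let $\bar u=(\bar x,\bar\lambda)$ be a solution of the unperturbed system. The multiplier $\bar\lambda$ is critical of order $m\geq 1$ if the subspace

$$Q=\Big\{\xi\in\ker h'(\bar x)\ \Big|\ \frac{\partial^2L}{\partial x^2}(\bar u)\xi\in\operatorname{im}(h'(\bar x))^{\mathrm T}\Big\}$$

has dimension $m$. Suppose that $\operatorname{rank}h'(\bar x)=l-1$, and let $\bar\eta$ span $\ker(h'(\bar x))^{\mathrm T}$. Choose a linear map $\Lambda:Q\to\mathbb R^l$ with $(h'(\bar x))^{\mathrm T}\Lambda\xi=-\frac{\partial^2L}{\partial x^2}(\bar u)\xi$, and define on $Q$ the forms

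$$b(\xi)=\langle\bar\eta,h''(\bar x)[\xi,\xi]\rangle,\qquad g(\xi)=\frac16\frac{\partial^3L}{\partial x^3}(\bar u)[\xi,\xi,\xi]+\frac12\langle\Lambda\xi,h''(\bar x)[\xi,\xi]\rangle .$$

**Proposition 3** *Let $\operatorname{rank}h'(\bar x)=l-1$, and let $\bar\lambda$ be critical of any order. Assume that $b$ is nondegenerate, and that $b'(\xi)$ and $g'(\xi)$ are linearly independent for all $\xi\in Q\setminus\{0\}$ with $b(\xi)=0$.*

*Then, for a suitable choice of the sign of $\bar\eta$, the solution $\bar u$ survives every direction $(\chi,y)$ with $\langle\bar\eta,y\rangle\ge0$, and is stable with exponent $1/2$ in almost every such direction.*

*Proof* The kernel of the symmetric matrix $\Phi'(\bar u)$ consists of the vectors $(\xi,\Lambda\xi+\tau\bar\eta)$ with $\xi\in Q$, $\tau\in\mathbb R$, and $\Pi$ is the projector onto it. The quadratic term $P$ of the reduced mapping is the gradient of the cubic Taylor term of $L$ restricted to this kernel. In the coordinates $(\xi,\tau)$, that restriction is $g(\xi)+\tau b(\xi)/2$. In the dual coordinates, therefore,

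$$P(\xi,\tau)=\big(g'(\xi)+\tau b'(\xi)/2,\ b(\xi)/2\big),$$

and the last coordinate of $\Pi(\chi,y)$ is $\langle\bar\eta,y\rangle$.

The assumptions say that $P$ satisfies property (b) of Proposition 2 for the line of solutions $\{\bar x\}\times(\bar\lambda+\mathbb R\bar\eta)$. Moreover, $\operatorname{im}P'(0,1)$ is the hyperplane on which the last coordinate vanishes. It remains to apply Theorem 1(c) and Proposition 1(d). □

For $m=1$, the assumptions reduce to $h''(\bar x)[\xi,\xi]\notin\operatorname{im}h'(\bar x)$ for $\xi$ spanning $Q$, which is the condition in [13, Proposition 4]. For $m\ge2$, Proposition 3 confirms, in the case of rank deficiency one, the expectation expressed at the end of [13] that multipliers of higher order can be stable under wide classes of perturbations.

When the rank deficiency is two or more, critical multipliers need not be isolated. At a nonisolated one the estimate (2) fails, and the results above do not apply.
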